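\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title[Sanov's formula for random orthogonal matrices]{\bf Large deviations for all entries of a random orthogonal matrix: Sanov's formula near the Gaussian law and its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Gamma_n$ be an $n\times n$ Haar orthogonal matrix, let $L_n$ be the empirical measure of the entries of a $p\times q$ submatrix of $\sqrt n\,\Gamma_n$, and let $\gamma$ be the standard normal law. We take $p$ and $q$ of order $n$, the whole matrix included. We prove that the large deviation rate of $L_n$ at $\mu$, at speed $pq$, is exactly the Kullback--Leibler divergence $\KL(\mu|\gamma)$, provided that $\mu$ has mean $0$ and variance $1$ and the second derivative of its log-density oscillates by less than $1/100$. Some restriction is necessary: for the whole matrix, the formula fails at laws of mean $0$ and variance $1$ with arbitrarily small Fisher information relative to $\gamma$. The rate is always at least $\frac12\KL(\mu|\gamma)$, and the factor $\frac12$ is sharp for the whole matrix. When $n\ll pq\ll n^2$ and $\max(p,q)/n$ converges, we obtain a full large deviation principle.
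\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma_n$ be Haar distributed on $O(n)$ and put $X=(X_{ij})=\sqrt n\,\Gamma_n$. Let $Z_n$ be the upper-left $p\times q$ submatrix of $\Gamma_n$, where $1\le q\le p\le n$ depend on $n$. How far the entries of $X$ imitate independent standard normals is an old question; see \cite{DF,DEL}. In total variation, Jiang \cite{J06} found the threshold $p=o(\sqrt n)$ for square submatrices, and Jiang and Ma \cite{JM} and Stewart \cite{St} extended it to $pq=o(n)$. Chen, Ma, Xie and Yao \cite{CMXY} showed that the Fisher information has the same threshold, and that it is of order $(pq/n)^2$ whenever $p=o(n)$.

Their estimate also says something beyond the threshold. By the Gaussian logarithmic Sobolev inequality, the Kullback--Leibler divergence \emph{per entry} is then $O(pq/n^2)$. One may therefore hope that, on the exponential scale $pq$, far more than $n$ entries behave like independent normals. The natural test is whether
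$$L_n=\frac1{pq}\sum_{i\le p,\ j\le q}\delta_{X_{ij}}$$
obeys Sanov's theorem. The hard case is that of $p$ and $q$ proportional to $n$, where a comparison of densities is of no use. Indeed, the law of $Z_n$ is singular when $p+q>n$, and the $n^2$ entries of the whole matrix satisfy $n(n+1)/2$ exact constraints.

Large deviations of $L_n$ are known for one column (Ben Arous, Dembo and Guionnet \cite{BDG}), for a fixed number of columns (Kim and Ramanan \cite{KR}), and for submatrices with $o(n)$ entries (Tuchel \cite{Tu}); see \cite{KP} for the unscaled entries. These results have speed at most of order $n$. At speed $n^2$, Collins, Guionnet and Maurel-Segala \cite{CGM} evaluate Haar integrals with small potentials that are traces of polynomials, but a sum $\sum g(X_{ij})$ is in general not of that form. In physics it has been argued, without proof, that an entrywise constraint in a matrix model can be replaced by a spherical one at high temperature, and that this fails at low temperature \cite{CKPR,AHHM}. We prove statements of both kinds for the Haar measure. To our knowledge, they give the first exact nontrivial rates for $L_n$ at speed $n^2$.

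Let $\gamma$ be the standard normal law on $\R$. For $\mu=e^f\gamma$, the Kullback--Leibler divergence and the Fisher information, normalized as in \cite{CMXY}, are
$$\KL(\mu|\gamma)=\int f\,d\mu,\qquad I(\mu|\gamma)=\frac14\int (f')^2\,d\mu .$$
Both are infinite if $\mu$ has no density. We call $\mu$ \emph{standardized} if it has mean $0$ and variance $1$. Such laws are the natural ones here, since orthogonality gives
\begin{equation}\label{det}
\Big|\int x\,dL_n\Big|\le\sqrt{\frac n{pq}},\qquad \int x^2\,dL_n\le\frac np,
\end{equation}
with equality in the second bound when $p=n$. The lower and upper rates at $\mu$ are
$$\underline J(\mu)=-\inf_{O\ni\mu}\limsup_{n\to\infty}\frac{\log\PP(L_n\in O)}{pq},\qquad
\overline J(\mu)=-\inf_{O\ni\mu}\liminf_{n\to\infty}\frac{\log\PP(L_n\in O)}{pq},$$
where $O$ runs over the weakly open neighbourhoods of $\mu$. For $g\in C^2(\R)$ write $\omega(g)=\sup g''-\inf g''$. Our main result is the following.

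\begin{thm}\label{main}
Suppose that $\delta n\le q\le p\le n$ for a fixed $\delta>0$. Let $\mu=e^f\gamma$ be a standardized probability measure with $f\in C^2(\R)$ and $\omega(f)<1/100$. Then
\begin{equation}\label{sanov}
\underline J(\mu)=\overline J(\mu)=\KL(\mu|\gamma)
\end{equation}
and
\begin{equation}\label{free}
\lim_{n\to\infty}\frac1{pq}\log\E\prod_{i\le p,\ j\le q}\frac{d\mu}{d\gamma}(X_{ij})=0 .
\end{equation}
\end{thm}

Thus, at these laws, the orthogonality relations have no effect on the rate. The constant $1/100$ is not optimized. However, the hypothesis can neither be dropped nor be replaced by smallness of the Fisher information.

\begin{thm}\label{half}
\begin{enumerate}
\item[(i)] If $p\to\infty$, then $\underline J(\mu)\ge\frac12\KL(\mu|\gamma)$ for every probability measure $\mu$.
\item[(ii)] Let $p=q=n$. For every $\varepsilon>0$ there is a standardized $\mu$ with $0<\KL(\mu|\gamma)<\infty$ and $\overline J(\mu)\le(\frac12+\varepsilon)\KL(\mu|\gamma)$.
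\item[(iii)] Let $p=q=n$. For every $\varepsilon>0$ there is a standardized $\mu$ with $I(\mu|\gamma)<\varepsilon$ and $\overline J(\mu)<\KL(\mu|\gamma)$.
\end{enumerate}
\end{thm}

Together, the two theorems evaluate a class of integrals over $O(n)$ and exhibit a phase transition. Put
$$\Lambda_n(g)=\frac1{n^2}\log\E\exp\sum_{i,j=1}^ng(X_{ij}),\qquad
\Lambda(g)=\sup_{\mu\ \rm standardized}\Big\{\int g\,d\mu-\KL(\mu|\gamma)\Big\}.$$

\begin{cor}\label{phase}
If $\omega(g)<1/100$, then $\Lambda_n(g)\to\Lambda(g)$. For $g_\beta(x)=-\beta\cos\pi x$, the function $\beta\mapsto\Lambda(g_\beta)$ is real analytic, while $\liminf_n\Lambda_n(g_\beta)>\Lambda(g_\beta)$ for all large $\beta$. Hence no subsequential limit of $\beta\mapsto\Lambda_n(g_\beta)$ is analytic on $(0,\infty)$.
\end{cor}

We do not obtain a full large deviation principle when $q$ is of order $n$. For smaller submatrices beyond the threshold of \cite{JM,St,CMXY} there is one, and its proof is much simpler. For $v\ge0$ and $0<\alpha<1$ set
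$$R_\alpha(v)=\frac{1-\alpha}{2\alpha}\log\frac{1-\alpha}{1-\alpha v}\quad\text{if }v<1/\alpha,$$
and $R_\alpha(v)=\infty$ otherwise. Set also $R_0(v)=(v-1)/2$, and let $R_1$ be $0$ on $[0,1]$ and $\infty$ elsewhere.

\begin{thm}\label{small}
Suppose that $pq/n\to\infty$, $pq/n^2\to0$ and $p/n\to\alpha\in[0,1]$. Then $L_n$ satisfies the large deviation principle in the weak topology at speed $pq$. The good rate function equals
$$\KL(\mu|\gamma)+\frac{1-v}2+R_\alpha(v)$$
if $\mu$ has mean $0$ and finite variance $v$, and is infinite otherwise.
\end{thm}

Theorem \ref{main} is proved by tilting the Haar measure with $\exp\sum\varphi(X_{ij})$ and finding the law of one entry. There are four steps.
\begin{enumerate}
\item[({\bf 1}).] We describe the laws with density $\exp(g+\text{quadratic})$.
\item[({\bf 2}).] The Bakry--\'Emery criterion does not apply directly to the tilted measure. A sup-convolution with the nuclear norm repairs this and changes the measure by an exponentially small amount.
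\item[({\bf 3}).] When the tilt is removed from one entry, that entry becomes asymptotically Gaussian. This is the central step. Removing one site is the idea of the cavity method \cite{MPV}, and deducing normality from a small Hessian is the idea of Chatterjee's second order Poincar\'e inequality \cite{Ch}.
\item[({\bf 4}).] A differential inequality for the limiting free energy identifies the variance of that Gaussian.
\end{enumerate}

\section{Proof of Theorem \ref{main}}

Let $\cB=\{1,\dots,p\}\times\{1,\dots,q\}$ and $S(g)=\sum_{e\in\cB}g(X_e)$. Exchanging the first two rows of $X$ changes the sign of its determinant and preserves $L_n$. We may therefore assume that $X$ has the uniform law $\sigma$ on $\cM=\sqrt n\,SO(n)$, and we write $\Gamma=X/\sqrt n$.

The Hilbert--Schmidt, operator and nuclear norms of a matrix are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. We give $\cM$ the metric induced by $|\cdot|$ and regard the Riemannian gradient $\nabla W$ as an $n\times n$ matrix. The unit speed geodesics are $s\mapsto Xe^{sA/\sqrt n}$, with $A$ skew-symmetric and $|A|=1$. The Ricci curvature is $(n-2)/(4n)$ \cite[Appendix F]{AGZ}. Constants $C$ do not depend on $n$.

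\subsection{Tilting by quadratic polynomials}

\begin{lem}\label{fam}
Let $\omega(g)<1/100$ and $v\in[\frac12,\frac32]$.
\begin{enumerate}
\item[(a)] There is a unique law $\mu_{g,v}$ of mean $0$ and variance $v$ with density $e^{g+P}$, where $P$ is a polynomial of degree at most two. For $\mu_{tg,v}$, the coefficients of $P$ are smooth in $(t,v)\in[0,1]\times[\frac12,\frac32]$.
\item[(b)] The function $\hat g=\log(d\mu_{g,1}/d\gamma)$ satisfies $|\hat g''|\le\omega(g)$ and $|\hat g(x)|\le C+x^2/100$, with $C$ absolute. Moreover $\sup\hat g''>0$ unless $\hat g=0$.
\item[(c)] If $g_k\to g$ pointwise and $\omega(g_k)<1/100$, then the coefficients of $\hat g_k-g_k$ converge to those of $\hat g-g$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $V=-g-P$ and suppose that $\inf V''>0$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, the variance of the probability density $e^{-V}$ satisfies
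\begin{equation}\label{BL}
\frac1{\sup V''}\le\Var\le\int\frac{e^{-V}}{V''}\,dx\le\frac1{\inf V''}.
\end{equation}
For each leading coefficient of $P$ with $\inf V''>0$, exactly one linear coefficient gives mean zero, and it depends continuously on the leading one. By \eqref{BL}, the variance then takes every value in $(0,100)$. This gives existence, together with $|V''-1/v|\le\omega(g)$.

Two solutions $\mu,\mu'$ have the same first two moments and a quadratic log-ratio. Hence $\KL(\mu|\mu')+\KL(\mu'|\mu)=0$, and they coincide. Smoothness follows from the implicit function theorem, because the covariance matrix of $(x,x^2)$ is nonsingular.

For $v=1$ we have $\hat g''=1-V''$, so $|\hat g''|\le\omega(g)$. If $\hat g''\le0$, then \eqref{BL} forces $V''\equiv1$, that is, $\hat g=0$. Since $\int\hat g'\,d\mu_{g,1}=\int(x-V')e^{-V}dx=0$, we get $|\hat g'(0)|\le1/100$. The normalization $\int e^{\hat g}d\gamma=1$ then bounds $|\hat g(0)|$, which proves (b). In (c), the coefficients are bounded by (b), and dominated convergence and uniqueness identify every limit point.
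\end{proof}

\subsection{Concentration for the tilted Haar measure}

In this subsection and the next we fix a smooth $\varphi$ such that $|\varphi''|\le1/100$ and $\varphi'''$ is bounded. For a number $a$ to be chosen, put $\psi(x)=\varphi(x)+ax$ and define probability measures on $\cM$ by
$$d\nu\propto e^{S(\psi)}d\sigma,\qquad d\nu^\circ\propto e^{S(\psi)-\psi(X_{11})}d\sigma .$$
Let $\Phi$ be the $n\times n$ matrix with entries $\psi'(X_e)\mathbf 1_{e\in\cB}$, and let $\Omega=\{\|\Phi\|\le0.15\sqrt n\}$.

We use the following standard facts. Suppose that $d\pi\propto e^{U}d\sigma$ and ${\rm Ric}-{\rm Hess}\,U\ge1/16$. By the Bakry--\'Emery criterion \cite[Section 4.4]{AGZ},
\begin{equation}\label{lsi}
{\rm Ent}_\pi(W^2)\le32\,\E_\pi|\nabla W|^2 .
\end{equation}
By Herbst's argument, \eqref{lsi} implies $\log\E_\pi e^{W-\E_\pi W}\le8\ell^2$ for $\ell$-Lipschitz $W$. By \cite{AS}, it also implies $\|W-\E_\pi W\|_r\le C\sqrt r\,\|\nabla W\|_r$ for $r\ge2$, where $C$ is absolute and the norms are those of $L^r(\pi)$.

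\begin{lem}\label{conc}
There is a bounded sequence $a=a_n$ such that, for large $n$, both $\pi=\nu$ and $\pi=\nu^\circ$ satisfy $\pi(\Omega^c)\le2e^{-n}$ and
\begin{align}
\log\E_\pi e^{W-\E_\pi W}&\le1+9\ell^2,\label{herbst}\\
\|W-\E_\pi W\|_r&\le C\sqrt r\,\big(\|\nabla W\|_r+e^{-n/r}\|\nabla W\|_\infty\big).\label{poin}
\end{align}
In \eqref{herbst}, $W$ is $\ell$-Lipschitz for $|\cdot|$. In \eqref{poin}, $W$ is smooth, $r\ge2$ and $C$ is absolute.
\end{lem}

\begin{proof}
On $\R^{n\times n}$ define
$$U(Y)=\sum_{e\in\cB}\psi(Y_e)-\frac{|Y|^2}{120},\qquad
\widetilde U(X)=\sup_Y\Big\{U(Y)-\frac{\sqrt n}6\|X-Y\|_*\Big\}.$$
Since $|X|$ is constant on $\cM$, we have $d\nu\propto e^Ud\sigma$. The function $U$ is strongly concave. Therefore $\widetilde U$ is finite, concave, continuous in $(X,a)$, and $\frac{\sqrt n}6$-Lipschitz for the nuclear norm. Clearly $\widetilde U\ge U$. At $X\in\Omega$, the Euclidean gradient $\Phi-X/60$ of $U$ has operator norm at most $\sqrt n/6$. Concavity then gives $U(Y)\le U(X)+\frac{\sqrt n}6\|X-Y\|_*$ for all $Y$, so that $\widetilde U=U$ on $\Omega$.

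Let $d\tilde\nu\propto e^{\widetilde U}d\sigma$ and $d\tilde\nu^\circ\propto e^{\widetilde U-\psi(X_{11})}d\sigma$. We claim that both satisfy \eqref{lsi} for large $n$, uniformly for bounded $a$. Mollification preserves the concavity and the Lipschitz constant of $\widetilde U$, and \eqref{lsi} passes to uniform limits of the potential. So we may treat $\widetilde U$ as smooth. A unit speed geodesic has acceleration $\Gamma A^2/\sqrt n$, whose nuclear norm is $n^{-1/2}$. Hence ${\rm Hess}\,\widetilde U\le1/6$ on $\cM$. The Hessian of $\psi(X_{11})$ is bounded in absolute value by
$$\frac1{100}+\frac{|\psi'(X_{11})|}{\sqrt n}\le\frac1{50}+o(1).$$
The claim follows because $\frac14-\frac16-\frac1{50}>\frac1{16}$.

Next we choose $a$. The measure $\tilde\nu$ is invariant under even permutations of the first $p$ rows and of the first $q$ columns. All entries in $\cB$ thus have the same law, and \eqref{det} gives $\E_{\tilde\nu}X_{11}^2\le1/\delta$. So $\E_{\tilde\nu}\varphi'(X_{11})$ is continuous in $a$ and bounded uniformly in $a$ and $n$. By the intermediate value theorem, there is a bounded sequence $a_n$ for which $a_n+\E_{\tilde\nu}\varphi'(X_{11})=0$. With this choice $\E_{\tilde\nu}\Phi=0$.

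For unit vectors $x,y$, the function $\langle x,\Phi y\rangle$ is $\frac1{100}$-Lipschitz. Take a $\frac14$-net of the unit sphere with at most $9^n$ points. Every unit vector has inner product at least $31/32$ with some point of the net. Hence $\langle x,\Phi y\rangle\ge(31/32)^2\|\Phi\|$ for some $x,y$ in the net, and
$$\tilde\nu(\Omega^c)\le81^n\exp\Big(-\frac{100^2(0.14)^2n}{32}\Big)\le e^{-1.7n}.$$
The oscillation of $\psi(X_{11})$ on $\cM$ is at most $n/100+C\sqrt n$, so we also have $\tilde\nu^\circ(\Omega^c)\le e^{-n}$.

Let $(\pi,\tilde\pi)$ be $(\nu,\tilde\nu)$ or $(\nu^\circ,\tilde\nu^\circ)$. Since $U\le\widetilde U$, with equality on $\Omega$, we have $\pi\le\tilde\pi/\tilde\pi(\Omega)\le2\tilde\pi$ everywhere and $\tilde\pi\le\pi$ on $\Omega$. This gives the bound on $\pi(\Omega^c)$, and it transfers the moment inequality for $\tilde\pi$ to \eqref{poin}. It also shows that the total variation distance between $\pi$ and $\tilde\pi$ is at most $e^{-n}$. As $\cM$ has Euclidean diameter at most $2n$, the left side of \eqref{herbst} is at most $\log2+8\ell^2+2ne^{-n}\ell\le1+9\ell^2$.
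\end{proof}

From now on $a=a_n$. By \eqref{det}, $S(\psi)-S(\varphi)=o(pq)$ uniformly on $\cM$.

\subsection{The law of one entry}

\begin{lem}\label{cavity}
Under $\nu^\circ$, every subsequential limit in law of $X_{11}-\E_{\nu^\circ}X_{11}$ is Gaussian, possibly degenerate.
\end{lem}

\begin{proof}
In this proof all expectations and $L^r$ norms refer to $\nu^\circ$. Put $\cB^\circ=\cB\setminus\{(1,1)\}$ and $F=\sum_{e\in\cB^\circ}\psi(X_e)$. The operator $\cL=\Delta+\langle\nabla F,\nabla\,\cdot\,\rangle$ generates a Markov semigroup $P_t$ that is reversible for $\nu^\circ$. Fix $T>0$ and let $u_t=P_tX_{11}$ for $0\le t\le T$. We shall show that the second derivatives of $u_t$ are small. In Steps 1--3 the constants may depend on $T$.

\smallskip\noindent\emph{Step 1: commutation.}
For skew-symmetric $A$ let $D_AW(X)=\frac d{ds}W(Xe^{sA/\sqrt n})|_{s=0}$. Thus $D_AX=\Gamma A$ and $D_A\Gamma=\Gamma A/\sqrt n$. If $(A_k)$ is an orthonormal basis of the skew-symmetric matrices, then
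\begin{equation}\label{frame}
\nabla W=\sum_k(D_{A_k}W)\,\Gamma A_k,\qquad\Delta=\sum_kD_{A_k}^2 .
\end{equation}
Write $[W]=\sup_{|A|=|B|=1}|D_BD_AW|=\sup_{|A|=1}|\nabla D_AW|$. Each $D_A$ generates isometries. It therefore commutes with $\Delta$ and obeys the product rule on $\langle\nabla\,\cdot\,,\nabla\,\cdot\,\rangle$. Hence
\begin{equation}\label{comm}
\begin{aligned}
D_A\cL u&=\cL D_Au+\langle\nabla D_AF,\nabla u\rangle,\\
D_BD_A\cL u&=\cL D_BD_Au+\langle\nabla D_BF,\nabla D_Au\rangle\\
&\qquad+\langle\nabla D_AF,\nabla D_Bu\rangle+\langle\nabla D_BD_AF,\nabla u\rangle .
\end{aligned}
\end{equation}

Let $\Phi^\circ$ be $\Phi$ with its $(1,1)$ entry set to zero, and let $K=1+\|\Phi^\circ\|/\sqrt n$. Then $K\le C$ on $\Omega$ and $K\le C\sqrt n$ on $\cM$. With sums over $e\in\cB^\circ$, we have
$$D_BD_AF=\sum\psi''(X_e)(\Gamma B)_e(\Gamma A)_e+n^{-1/2}\langle\Phi^\circ,\Gamma BA\rangle .$$
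Since $\|BA\|_*\le|B||A|$, it follows that $[F]\le K$. One more derivative gives
\begin{align*}
D_QD_BD_AF={}&\sum\psi'''(X_e)(\Gamma Q)_e(\Gamma B)_e(\Gamma A)_e+n^{-1}\langle\Phi^\circ,\Gamma QBA\rangle\\
&+n^{-1/2}\sum\psi''(X_e)\big\{(\Gamma QB)_e(\Gamma A)_e\\
&\hspace{2.6cm}+(\Gamma B)_e(\Gamma QA)_e+(\Gamma Q)_e(\Gamma BA)_e\big\}.
\end{align*}
At a given point choose $Q$ with $\Gamma Q=\nabla u$. For $|A|=|B|=1$ we obtain
\begin{equation}\label{third}
|\langle\nabla D_BD_AF,\nabla u\rangle|\le C\max_{e\in\cB^\circ}|(\nabla u)_e|+Cn^{-1/2}K|\nabla u| .
\end{equation}
The entry $(1,1)$ is absent from this maximum. This is the reason for working with $\nu^\circ$.

\smallskip\noindent\emph{Step 2: integral inequalities.}
Put $g_t=|\nabla u_t|$, $\eta_t=[u_t]$ and $m_t=\max_{e\in\cB^\circ}|(\nabla u_t)_e|$. Then $g_0\le1$, $\eta_0\le n^{-1/2}$ and $m_t\le g_t$. Duhamel's formula, \eqref{comm} and \eqref{third} yield the pointwise bounds
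\begin{align*}
g_t&\le1+\int_0^tP_{t-s}(Kg_s)\,ds,\\
\eta_t&\le n^{-1/2}+C\int_0^tP_{t-s}\big(K\eta_s+m_s+n^{-1/2}Kg_s\big)\,ds .
\end{align*}
Gronwall's lemma first gives the crude estimate $\|g_t\|_\infty+\|\eta_t\|_\infty\le e^{C\sqrt n}$. Now take $r=\log n$. Then $e^{-n/r}e^{C\sqrt n}$ decays faster than any power of $n$. Consequently the contributions of $\Omega^c$ to the $L^r$ norms below, and the last term in \eqref{poin}, are $O(1/n)$. Since $P_t$ is a contraction on $L^r$, a second use of Gronwall's lemma gives $\|g_t\|_r\le C$, and then
\begin{equation}\label{eta}
\|\eta_t\|_r\le Cn^{-1/2}+C\int_0^t\big(\|\eta_s\|_r+\|m_s\|_r\big)\,ds .
\end{equation}

\smallskip\noindent\emph{Step 3: the gradient is spread out.}
By \eqref{frame},
$$D_B\nabla u_t=\sum_k(D_BD_{A_k}u_t)\Gamma A_k+n^{-1/2}\,\Gamma B\sum_k(D_{A_k}u_t)A_k .$$
For $|B|=1$ this matrix has Hilbert--Schmidt norm at most $\eta_t+n^{-1/2}g_t$. So \eqref{poin} gives, for every entry $e$, including $(1,1)$,
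\begin{equation}\label{fluct}
\|(\nabla u_t)_e-\E(\nabla u_t)_e\|_r\le C\sqrt r\,\big(\|\eta_t\|_r+n^{-1/2}\big).
\end{equation}
Even permutations of the rows $2,\dots,p$ and of the columns $2,\dots,q$ are isometries that preserve $F$ and $X_{11}$. They therefore preserve $\nu^\circ$ and $u_t$, and the matrix $\E\nabla u_t$ is constant on their orbits. This matrix has Hilbert--Schmidt norm at most $C$, and each orbit in $\cB^\circ$ has at least $q-1$ elements. Hence $|\E(\nabla u_t)_e|\le Cn^{-1/2}$ for $e\in\cB^\circ$. Since $n^{2/r}$ is bounded,
$$\|m_t\|_r\le n^{2/r}\max_{e\in\cB^\circ}\|(\nabla u_t)_e\|_r\le C\sqrt r\,\big(\|\eta_t\|_r+n^{-1/2}\big).$$
Insert this in \eqref{eta} and apply Gronwall's lemma once more:
\begin{equation}\label{smallH}
\sup_{t\le T}\|\eta_t\|_r\le n^{-1/2}e^{C\sqrt{\log n}}=n^{-1/2+o(1)} .
\end{equation}

\smallskip\noindent\emph{Step 4: Stein's equation.}
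Let $Y=X_{11}-\E X_{11}$ and
$$\tau=\int_0^T\langle\nabla u_t,\nabla X_{11}\rangle\,dt=\int_0^T(\nabla u_t)_{11}\,dt .$$
By \eqref{fluct} and \eqref{smallH}, $\Var\tau\to0$. For smooth $\chi$ with bounded derivative, integration by parts gives
$$\E\,Y\chi(Y)=\E\,\tau\chi'(Y)+\E\,(u_T-\E u_T)\chi(Y).$$
By \eqref{poin} with exponent $2$, there is an absolute $c>0$ such that, uniformly for $t\le T$,
$$\frac d{dt}\Var u_t=-2\E g_t^2\le-2c\Var u_t+o(1).$$
Hence $\Var u_T\le Ce^{-2cT}+o(1)$ with $C$ absolute. The choice $\chi(y)=y$ compares $\E\tau$ with $\E Y^2$, and we conclude that
$$\limsup_{n\to\infty}\big|\E\,Y\chi(Y)-\E Y^2\;\E\chi'(Y)\big|\le C_\chi e^{-cT},$$
where $C_\chi$ does not depend on $T$. Let $T\to\infty$. By \eqref{herbst}, $Y$ is uniformly sub-Gaussian. So every limit law satisfies Stein's equation and is Gaussian.
\end{proof}

\begin{lem}\label{marg}
Every subsequence has a further subsequence along which $\E_\nu\int g\,dL_n\to\int g\,d\mu_*$ for all continuous $g$ of polynomial growth. Here $\mu_*$ has mean $0$, and it either equals $\delta_0$ or has a density $e^{\varphi+P}$ with $P$ of degree at most two.
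\end{lem}

\begin{proof}
By symmetry,
\begin{equation}\label{ratio}
\E_\nu\int g\,dL_n=\E_\nu g(X_{11})=\frac{\E_{\nu^\circ}[g(X_{11})e^{\psi(X_{11})}]}{\E_{\nu^\circ}e^{\psi(X_{11})}} .
\end{equation}
Let $y_n=\E_{\nu^\circ}X_{11}$. By \eqref{herbst}, $\nu^\circ(|X_{11}-y_n|\ge s)\le6e^{-s^2/36}$. Also $|\psi(x)|\le C+C|x|+x^2/200$. Put $R=\sqrt{2/\delta}$. Using \eqref{det}, and Jensen's inequality in the denominator of \eqref{ratio}, we get
$$\frac12\le\nu(|X_{11}|\le R)\le\exp\Big(C+C|y_n|+\frac{y_n^2}{200}-\frac{(|y_n|-R)_+^2}{36}\Big).$$
Thus $y_n$ is bounded, and $g(X_{11})e^{\psi(X_{11})}$ is bounded in $L^2(\nu^\circ)$. Pass to a subsequence along which $a_n$, $y_n$ and the law of $X_{11}$ under $\nu^\circ$ converge, and apply Lemma \ref{cavity} in \eqref{ratio}. The limit has mean zero by \eqref{det}.
\end{proof}

\subsection{The limiting free energy}

When $p=n$, the variance of $\mu_*$ is automatically $1$. For a general submatrix it has to be determined, and we do this together with the free energy.

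\begin{lem}\label{HJ}
Let $f$ be as in Theorem \ref{main}, and suppose also that $f$ is smooth and $f'''$ is bounded. Then \eqref{free} holds. Moreover, for $\varphi=f$, the only possible limit in Lemma \ref{marg} is $\mu_*=e^f\gamma$.
\end{lem}

\begin{proof}
Let $f_t=\widehat{tf}$, so that $f_0=0$ and $f_1=f$. Put $b_0=\frac12(\frac1{100}-\omega(f))$. For $0\le t\le1$ and $|b|\le b_0$ define
$$\varphi_{t,b}(x)=f_t(x)+b(x^2-1),\qquad\Psi_n(t,b)=\frac1{pq}\log\E e^{S(\varphi_{t,b})}.$$
By Lemma \ref{fam}, $|\varphi_{t,b}''|\le1/100$, so Lemmas \ref{conc}--\ref{marg} apply to $\varphi_{t,b}$. Lemma \ref{fam} also gives
$$|\partial_tf_t|+|\partial_t^2f_t|\le C(1+x^2),\qquad|\partial_tf_t'|\le C(1+|x|).$$
By \eqref{det}, the functions $\Psi_n$ are uniformly Lipschitz, and $\Psi_n(0,0)=0$. It suffices to work along a subsequence on which they converge uniformly to some $\Psi$.

Fix $(t,b)$. Let $\nu$ be the measure associated with $\varphi_{t,b}$, and let $\mu_*$ be a limit given by Lemma \ref{marg}. For another point $(t',b')$, put $d=|t'-t|+|b'-b|$ and $W=S(\varphi_{t',b'}-\varphi_{t,b})$. Then $W$ is $Cdn$-Lipschitz on $\cM$, and
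$$\Psi_n(t',b')-\Psi_n(t,b)=\frac1{pq}\log\E_\nu e^W+o(1).$$
Jensen's inequality and \eqref{herbst} give, in the limit,
\begin{equation}\label{taylor}
0\le\Psi(t',b')-\Psi(t,b)-\int(\varphi_{t',b'}-\varphi_{t,b})\,d\mu_*\le K_0d^2,
\end{equation}
with $K_0$ independent of the two points. Thus $\Psi$ is differentiable, and
$$w(t,b):=\partial_b\Psi=\int x^2d\mu_*-1,\qquad\partial_t\Psi=\int\partial_tf_t\,d\mu_* .$$
In particular $|w|\le1/\delta$ and $|\partial_t\Psi|\le C$. Adding \eqref{taylor} for $t'=t$ to the same inequality with $b$ and $b'$ exchanged shows that $w$ is $2K_0$-Lipschitz in $b$.

We claim that
\begin{equation}\label{hj}
|\partial_t\Psi|\le C_1w^2 .
\end{equation}
This is clear where $|w|>\frac12$. Elsewhere, Lemmas \ref{fam} and \ref{marg} give $\mu_*=\mu_{tf,1+w}$. Then $\partial_t\Psi=H(t,1+w)$, where $H(t,v)=\int\partial_tf_t\,d\mu_{tf,v}$ is smooth. For $k=0,1,2$, the integral $\int x^ke^{f_t}d\gamma$ does not depend on $t$. So $\partial_tf_t$ is orthogonal to $1,x,x^2$ in $L^2(\mu_{tf,1})$. The $v$-derivative of the log-density of $\mu_{tf,v}$ is a polynomial of degree at most two. Hence $H(t,1)=\partial_vH(t,1)=0$, which proves \eqref{hj}.

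We have $\Psi(0,0)=0$, and $\Psi(0,b)\ge0$ by Jensen's inequality. Therefore $w(0,0)=0$. Suppose now that $\Psi(t_0,0)=w(t_0,0)=0$, and let $G$ be the supremum of $|w(t,0)|$ over $t\in[t_0,t_0+s]\cap[0,1]$. For such $t$, \eqref{taylor} and \eqref{hj} give
$$|\Psi(t,b)|\le K_0b^2+C_1s(G+2K_0|b|)^2 .$$
Using \eqref{taylor} again,
$$|b\,w(t,0)|\le|\Psi(t,b)|+|\Psi(t,0)|+K_0b^2\le2K_0b^2+2C_1s(G+2K_0|b|)^2 .$$
We may assume $K_0\ge1/(4\delta b_0)$, so that $b=G/(4K_0)$ is allowed. With this choice,
$$\frac{G^2}{4K_0}\le\frac{G^2}{8K_0}+\frac92C_1sG^2 .$$
For $s=1/(40C_1K_0)$ this forces $G=0$, and then $\Psi(t,0)=0$ on the same interval. After finitely many such steps we reach $\Psi(1,0)=w(1,0)=0$. The first equality is \eqref{free}. The second says that $\mu_*$ has variance $1$, so $\mu_*=\mu_{f,1}=e^f\gamma$.
\end{proof}

\subsection{The final statement}

Let $f$ be as in Theorem \ref{main}. Note that $\hat f=f$.

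Mollification gives smooth functions $g_k\to f$, uniformly on $\R$, with $g_k'''$ bounded and $\omega(g_k)\le\omega(f)$. By Lemma \ref{fam}(c), $|\hat g_k-f|\le\varepsilon_k(1+x^2)$ with $\varepsilon_k\to0$. Lemma \ref{HJ} for $\hat g_k$, together with \eqref{det}, proves \eqref{free}.

For \eqref{sanov} we use a different approximation. Choose smooth $g_k$ with the same value and slope at $0$ as $f$, such that $g_k''$ takes values in $[\inf f'',\sup f'']$, converges locally uniformly to $f''$, and equals $\sup f''$ outside a compact set. Put $f_k=\hat g_k$ and $\mu_k=e^{f_k}\gamma$. Each $f_k$ satisfies the hypotheses of Lemma \ref{HJ}. By Lemma \ref{fam}(b) and (c), for large $k$ either $f_k=0$ or $f_k''$ is a positive constant near infinity. In both cases $f_k$ is bounded below. By dominated convergence, $\mu_k\to\mu$ weakly and
\begin{equation}\label{approx}
\int f_k\,d\mu\to\KL(\mu|\gamma),\qquad\KL(\mu_k|\gamma)\to\KL(\mu|\gamma).
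\end{equation}

Since $f_k$ is continuous and bounded below, the set $O=\{\mu':\int f_kd\mu'>\int f_kd\mu-\varepsilon\}$ is a weakly open neighbourhood of $\mu$. Markov's inequality and Lemma \ref{HJ} give
$$\PP(L_n\in O)\le\exp\Big(-pq\Big(\int f_k\,d\mu-\varepsilon+o(1)\Big)\Big).$$
Hence $\underline J(\mu)\ge\KL(\mu|\gamma)$ by \eqref{approx}.

Conversely, let $O$ be any open neighbourhood of $\mu$. Take $k$ so large that $\mu_k\in O$, and let $\nu$ be associated with $\varphi=f_k$. By \eqref{poin}, $\Var_\nu\int g\,dL_n\to0$ for every smooth $g$ with $|g'|\le C(1+|x|)$. Lemmas \ref{marg} and \ref{HJ} then show that $L_n\to\mu_k$ and $S(\psi)/(pq)\to\KL(\mu_k|\gamma)$ in $\nu$-probability. Therefore
$$\PP(L_n\in O)=\E e^{S(\psi)}\cdot\E_\nu\big[e^{-S(\psi)}\mathbf 1_{L_n\in O}\big]\ge\exp\big(-pq(\KL(\mu_k|\gamma)+o(1))\big).$$
By \eqref{approx}, $\overline J(\mu)\le\KL(\mu|\gamma)$. Since $\underline J\le\overline J$, Theorem \ref{main} is proved. \qed

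\section{Proofs of Theorem \ref{half} and Corollary \ref{phase}}

\subsection{The universal bound}

We adapt the heat flow argument of Carlen, Lieb and Loss \cite{CLL}; see \cite{BCLM} for versions on $SO(n)$. From \eqref{frame} one finds $|\nabla X_e|^2=\frac12(1-X_e^2/n)$ and $\Delta X_e=-\frac{n-1}{2n}X_e$.

Let $g\in C_c^\infty(\R)$, and let $Q_t$ be the Ornstein--Uhlenbeck semigroup with generator $\frac12(\partial_x^2-x\partial_x)$. Put $g_t=\frac12\log Q_te^{2g}$. Then
$$\partial_tg_t=\tfrac12(g_t''-xg_t')+(g_t')^2,\qquad|g_t'|+|g_t''|\le Ce^{-t/2},$$
and $g_t\to\frac12\log\int e^{2g}d\gamma$ locally uniformly as $t\to\infty$. It follows that
$$\partial_tS(g_t)=\Delta S(g_t)+S\big((g_t')^2\big)+\frac1{2n}S(x^2g_t''-xg_t').$$
By \eqref{det}, the last term is at most $Cqe^{-t/2}$ in absolute value. Moreover $|\nabla S(g_t)|^2\le S((g_t')^2)$, since the Riemannian gradient is a projection of the Euclidean one. The identity $\E e^W\Delta W=-\E e^W|\nabla W|^2$ now gives $\frac d{dt}\log\E e^{S(g_t)}\ge-Cqe^{-t/2}$. Hence
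$$\log\E e^{S(g)}\le\frac{pq}2\log\int e^{2g}d\gamma+Cq .$$
As $p\to\infty$, Markov's inequality yields $\underline J(\mu)\ge\int g\,d\mu-\frac12\log\int e^{2g}d\gamma$. By the Donsker--Varadhan formula, the supremum over $g$ is $\frac12\KL(\mu|\gamma)$. This proves (i).

\subsection{Matrices correlated with a fixed orthogonal matrix}

Let $p=q=n$. For an integer $k\ge1$, let $\xi_k$ take each of the values $\pm\sqrt k$ with probability $1/(2k)$, and the value $0$ otherwise. Let $\rho_{k,\theta}$ be the law of $\theta\xi_k+\sqrt{1-\theta^2}\,N$, where $N$ is an independent standard normal. This law is standardized.

\begin{lem}\label{plant}
For $0<\theta<1$ we have $\overline J(\rho_{k,\theta})\le\frac14\log\frac1{1-\theta}$. For $0<\theta\le\frac12$ we also have $\overline J(\rho_{k,\theta})\le\theta^2/2$.
\end{lem}

\begin{proof}
By Paley's construction and the prime number theorem for primes congruent to $3$ modulo $4$, there are Hadamard matrices of some order $l\le n/k$ with $l\sim n/k$. Let $H_n$ be the block diagonal orthogonal matrix formed by $k$ such matrices, each divided by $\sqrt l$, and an identity block. By \eqref{det}, its positive and negative entries are asymptotically balanced. So the empirical law of the entries of $\sqrt nH_n$ tends to the law of $\xi_k$. If $V$ and $Y$ are independent Haar matrices, then $H_nVYV^{\mathsf T}$ is Haar distributed, and we use it as $\Gamma_n$.

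Suppose first that $Y$ is deterministic and $\theta_n:=\tr Y/n\to\theta'$. We claim that $L_n\to\rho_{k,\theta'}$ in probability. Put $Y_0=Y-\theta_nI$, so that $\tr Y_0=0$, $\|Y_0\|\le2$ and $|Y_0|^2=n(1-\theta_n^2)$. If $r_i$ is the $i$-th row of $H_n$, then
$$X_{ij}=\theta_n\sqrt n\,(H_n)_{ij}+\sqrt n\,\langle V^{\mathsf T}r_i,Y_0V^{\mathsf T}e_j\rangle .$$
Choose $i,j,i',j'$ independently and uniformly. The Gram matrix of $r_i,e_j,r_{i'},e_{j'}$ tends to $I_4$ in probability. Given the indices, the images of these vectors under $V^{\mathsf T}$ can therefore be represented as the columns of $n^{-1/2}(\zeta_1,\dots,\zeta_4)T_n$, where the $\zeta_a$ are independent standard Gaussian vectors and $T_n\to I_4$ in probability. All the variables $n^{-1/2}\langle\zeta_a,Y_0\zeta_b\rangle$ are bounded in $L^2$. Those with $(a,b)=(1,2)$ and $(3,4)$ are independent and tend in law to $N(0,1-\theta'^2)$. Thus $(X_{ij},X_{i'j'})$ tends in law to $\rho_{k,\theta'}^{\otimes2}$, and the claim follows by a second moment computation.

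Let $O$ be an open neighbourhood of $\rho_{k,\theta}$. By the claim and compactness, there is $\varepsilon>0$ such that, for large $n$,
\begin{equation}\label{trace}
\PP(L_n\in O)\ge\tfrac12\,\PP(|\tr Y/n-\theta|<\varepsilon).
\end{equation}

Condition on $\det Y=1$ and put $m=\lfloor n/2\rfloor$. By Weyl's formula, the cosines $x_1,\dots,x_m$ of the rotation angles of $Y$ have density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i)^{\pm1/2}(1+x_i)^{-1/2},$$
where the sign depends on the parity of $n$. Also $\tr Y=2\sum x_i+O(1)$. The normalizing constant is $m!$ times the product of the squared norms of the first $m$ monic orthogonal polynomials. Comparison with the monic Chebyshev polynomials bounds it by $m!\,C^m2^{-m(m-1)}$.

Let $\kappa$ be one of the two laws of mean $\theta$ given below. Change the measure to $\kappa^{\otimes m}$ and use the law of large numbers for $U$-statistics. This shows that the right side of \eqref{trace} is at least $\exp(-m^2(\mathcal E(\kappa)+o(1)))$, where
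$$\mathcal E(\kappa)=-\iint\log|x-y|\,d\kappa(x)d\kappa(y)-\log2 .$$
For the arcsine law on $[2\theta-1,1]$ we have $\mathcal E=\log\frac1{1-\theta}$. For $\theta\le\frac12$ we may also take the Gross--Witten density $(1+2\theta x)/(\pi\sqrt{1-x^2})$ \cite{GW}. The Chebyshev expansion $-\log|x-y|=\log2+\sum_{j\ge1}\frac2jT_j(x)T_j(y)$ then gives $\mathcal E=2\theta^2$. Since $m^2\sim n^2/4$, the lemma follows.
\end{proof}

\subsection{The final statement}

Let $h$ denote differential entropy. If $\mu$ has finite second moment $v$, then
\begin{equation}\label{ent}
h(\gamma)-h(\mu)=\KL(\mu|\gamma)+\frac{1-v}2 .
\end{equation}
Let $s_k$ be the Shannon entropy of $\xi_k$. The law $\rho_{k,\theta}$ is a mixture of translates of $N(0,1-\theta^2)$, so its entropy exceeds that of this normal law by an amount in $[0,s_k]$. Thus
$$-\tfrac12\log(1-\theta^2)-s_k\le\KL(\rho_{k,\theta}|\gamma)\le-\tfrac12\log(1-\theta^2).$$
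Taking $k=1$ and $\theta\to1$ in Lemma \ref{plant} proves (ii).

By convexity, the usual Fisher information $\int(\rho')^2/\rho$ of the density $\rho$ of $\rho_{k,\theta}$ is at most $1/(1-\theta^2)$. Hence $4I(\rho_{k,\theta}|\gamma)\le\theta^2/(1-\theta^2)$. Fix a small $\theta$. Since $s_k\to0$ and $-\frac12\log(1-\theta^2)>\theta^2/2$, Lemma \ref{plant} gives $\overline J(\rho_{k,\theta})<\KL(\rho_{k,\theta}|\gamma)$ for large $k$. This proves (iii). \qed

\begin{proof}[Proof of Corollary \ref{phase}]
If $\omega(g)<1/100$, write $g=\hat g+c+ax+b(x^2-1)$. By \eqref{det} and \eqref{free}, $\Lambda_n(g)\to c$. For standardized $\mu$,
$$\int g\,d\mu-\KL(\mu|\gamma)=c-\KL(\mu|e^{\hat g}\gamma),$$
so $\Lambda(g)=c$ as well.

The function $b\mapsto\log\int e^{g_\beta+b(x^2-1)}d\gamma$ has positive second derivative on $(-\infty,\frac12)$ and tends to infinity at both ends. Its minimizer yields an even, standardized law, so the same identity shows that its minimum is $\Lambda(g_\beta)$. The implicit function theorem gives analyticity in $\beta$.

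For large $\beta$, the choice $b=0$ and Laplace's method give $\Lambda(g_\beta)\le\beta-\frac12\log\beta+C$. On the other hand, Lemma \ref{plant} with $\theta=1-1/\beta$ gives
$$\liminf_n\Lambda_n(g_\beta)\ge\int g_\beta\,d\rho_{1,\theta}-\overline J(\rho_{1,\theta})\ge\beta-\tfrac14\log\beta-C .$$
A subsequential limit thus agrees with the analytic function $\Lambda(g_\beta)$ for small $\beta$ and differs from it for large $\beta$.
\end{proof}

\section{Proof of Theorem \ref{small}}

The assumptions imply $q=o(n)$. If $\alpha=1$, deleting $o(n)$ rows changes $L_n$ by $o(1)$ in total variation. We may therefore assume in all cases that $q=o(n-p)$. By \cite[Proposition 2.1]{DEL}, the density of $\sqrt nZ_n$ is then
$$f_n(z)=(2\pi)^{-pq/2}B_n\det(I_q-z^{\mathsf T}z/n)^{c_n}\mathbf 1_{\|z\|^2<n},$$
where
$$c_n=\frac{n-p-q-1}2,\qquad B_n=\prod_{j=1}^q\Big(\frac2n\Big)^{p/2}\frac{\Gamma((n-j+1)/2)}{\Gamma((n-p-j+1)/2)} .$$
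Stirling's formula gives $(pq)^{-1}\log B_n\to\frac12\int_0^1\log(1-\alpha s)\,ds$. Define
$$r_n(v)=-\frac12-\frac{\log B_n}{pq}-\frac{c_n}p\log\Big(1-\frac{pv}n\Big)\qquad(0\le v<n/p),$$
and $r_n(v)=\infty$ for $v\ge n/p$. Then $r_n(v)\to R_\alpha(v)$ whenever $\alpha v<1$. By the inequality between the arithmetic and geometric means,
\begin{equation}\label{amgm}
\frac1{pq}\log f_n(z)\le-h(\gamma)-r_n\Big(\frac{|z|^2}{pq}\Big).
\end{equation}

\emph{Upper bound.} Let $\lambda>0$, with $\lambda<\frac12$ if $\alpha=0$. Direct maximization shows that
$$\sup_{v\ge0}(\lambda v-r_n(v))\longrightarrow R^*_\alpha(\lambda):=\sup_{v\ge0}(\lambda v-R_\alpha(v))<\infty .$$
Hence
$$f_n(z)\le\exp\big(pq(R_\alpha^*(\lambda)-h(\gamma)+o(1))-\lambda|z|^2\big).$$
This gives $\PP(\int x^2dL_n>M)\le e^{-pq(cM-C)}$, and in particular exponential tightness. The mean is weakly continuous on sets of laws with bounded second moment. So \eqref{det} shows that $\underline J(\mu)=\infty$ unless $\mu$ has mean zero and finite variance $v$. In the latter case, Sanov's theorem for $N(0,1/(2\lambda))$ gives
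$$\underline J(\mu)\ge h(\gamma)-h(\mu)+\lambda v-R^*_\alpha(\lambda).$$
The function $R_\alpha$ is convex, nondecreasing and lower semicontinuous. Optimizing over $\lambda$ therefore gives $\underline J(\mu)\ge h(\gamma)-h(\mu)+R_\alpha(v)$, which is the stated rate by \eqref{ent}.

\emph{Lower bound.} Let $\mu$ be compactly supported, with mean zero, finite entropy and variance $v$, where $\alpha v<1$. Let $z$ have independent entries of law $\mu$. With probability tending to one, all singular values of $z$ are $\sqrt{pv}+O(\sqrt q)$ \cite[Theorem 4.6.1]{V}. If $\alpha>0$, then $q=o(p)$, and all eigenvalues of $z^{\mathsf T}z/n$ tend to $\alpha v$. If $\alpha=0$, they tend to $0$, and
$$c_n\log\det(I_q-z^{\mathsf T}z/n)=-(1+o(1))|z|^2/2 .$$
In both cases $(pq)^{-1}\log f_n(z)\to-h(\gamma)-R_\alpha(v)$ in probability. A change of measure gives $\overline J(\mu)\le h(\gamma)-h(\mu)+R_\alpha(v)$.

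Every law with finite rate is a weak limit of such laws with converging rates: truncate, recentre, and contract slightly. As $\overline J$ is lower semicontinuous, the bound extends to all laws. Equality of $\underline J$ and $\overline J$, together with exponential tightness, gives the large deviation principle with a good rate function \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}. \qed

\begin{rmk}
Let $Y$ be an $n\times n$ matrix with independent entries of law $\mu$, with $\mu$ as in Theorem \ref{main}. By polar decomposition, the density of $Y^{\mathsf T}Y$ at $W$ is the Wishart density multiplied by $\E\prod_{i,j}\frac{d\mu}{d\gamma}((\Gamma_nW^{1/2})_{ij})$. So \eqref{free} says that at the highly atypical point $W=nI_n$, this density agrees with the Wishart density up to a factor $e^{o(n^2)}$.
\end{rmk}

\begin{rmk}
For $p=q=n$, we do not know whether $\underline J=\overline J$ everywhere. Nor do we know the largest constant that can replace $1/100$ in Theorem \ref{main}. That constant is finite, because the laws $\rho_{k,\theta}$ used in Theorem \ref{half} have log-densities with bounded second derivative.
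\end{rmk}

\end{document}
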